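# Contextual Set Selection With Few Hidden Reviewer Types: Quasi-Polynomially Many Rounds Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Human feedback on a set of options usually comes from different reviewers in different rounds, and no single reward model describes them all. We ask how long it takes to learn the best set in this situation. In our model, each round's reviewer has one of $L$ hidden types. A reviewer sees at most $k$ distinct options and clicks on them independently, with probabilities that are linear in $d$ features. The reward is any known bounded function of the clicks. Known bounds for such hidden-type models are exponential in $\min(k,L)$ or assume separation or rank conditions.

We give an algorithm whose average regret is at most $\delta$ after $(2dkL)^{O(\log(kL/\delta))}$ rounds. It needs no separation, rank or minimum-weight condition. The contexts may be adversarial, and the bound does not depend on the number of options. We also show that $d^{\Omega(\log L)}$ rounds are necessary when $k>\log_2L$ and $d\ge k^2$, so the worst-case complexity is quasi-polynomial. The main step is a short list of experiments that determines the click law of every set without identifying the types. The guarantees are statistical: the algorithm is not computationally efficient.

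## 1. Introduction

A page of recommendations is judged as a whole. Two films that appeal to the same half of an audience are worth less together than two films that appeal to different halves, even if all have the same click rate. The same holds for advertisements, and for candidate answers shown to a human rater. Choosing a good set therefore requires learning how reviewers differ.

Contextual combinatorial semi-bandits model the online version of this task. The learner sees features for $m$ arms, shows $k$ of them, and observes a score for each arm shown. The standard analysis assumes one linear model for all scores (Qin et al., 2014).

Yang, Sen and Sanghavi (2023) pointed out that human feedback violates this assumption, since reviewers change between rounds and accounts are shared. They treat the discrepancy as an $\epsilon$-perturbation of one linear model, at an additional regret of $\widetilde O(k\epsilon\sqrt d\,T)$. This is useful when reviewers nearly agree. When they disagree substantially, even the exact mean score of every arm does not determine the best set.

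We ask whether the disagreement can be learned instead. Suppose that there are $L$ reviewer types, each with its own linear model. There are three obstacles. The $k$ clicks in a round may be too few to identify the reviewer's type. The types need not be identifiable even from infinite data, because nobody gives two independent answers about the same arm. Finally, the value of a set can depend on correlations of order $k$.

Our **main contributions** are the following.

- **(Hardness)** Every algorithm has linear regret, on some instance, for $\frac12(d/k)^{\min(k,\lfloor\log_2L\rfloor+1)}$ rounds (Proposition 4.1). A version with a smaller gap holds for probabilistic coverage.

- **(Certificates)** For every context and every reference population, there is a list of $(2dkL)^{O(\log(kL/\delta))}$ experiments with the following property. Any two $L$-type populations that closely match the reference on the list have $\delta$-close click laws on *every* set of $k$ arms (Theorem 5.3). The reference may have arbitrarily many types, which allows the list to be used online.

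- **(Algorithm)** For any known bounded reward of the clicks, Algorithm 1 has regret at most
$$\delta T+A(1+\epsilon T),\qquad A=(2dkL)^{O(\log(kL/\delta))}$$
(Theorem 6.1). Here $\epsilon$ is the distance of the feedback from an $L$-type model, and the learner need not know it. For constant $\delta$ and polynomially related $d,k,L$, the exponent is $O(\log L)$, which the lower bound shows to be optimal. Moment matching gives an exponent of order $\min(k,L)$.

## 2. Related Work

Linear contextual combinatorial bandits were studied by Qin et al. (2014). Yang et al. (2023) added misspecification, building on Lattimore et al. (2020). General function classes are treated by Sen et al. (2021) and Qin and Zhang (2026) for additive rewards. Hu and Ghuge (2026) allow nonlinear rewards but assume independent arms. In all of these models, the value of a set is determined, up to misspecification, by the marginals of its arms.

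For arbitrary populations and coverage rewards, ranked bandits compete with a $1-1/e$ fraction of the optimum (Radlinski et al., 2008). Competing with the optimum itself can require exploring essentially all sets (Simchowitz et al., 2016; Han et al., 2021).

The closest work concerns latent bandits, which we describe in our notation. Kwon et al. (2022) learn a near-optimal policy from $\mathrm{poly}(m)+\mathrm{poly}(L,k)^{\min(L,k)}$ episodes. Their learner may pull an arm repeatedly within an episode. They obtain polynomial bounds under separation and with long episodes. Moment matching for reward-mixing MDPs has exponent $\min(2L-1,k)$ (Kwon et al., 2023), and the bound for general latent MDPs is also exponential in $L$ (Kwon et al., 2024). These results do not cover changing arm features.

For a fixed context, our click law is a mixture of product distributions. Learning such mixtures from complete samples is studied by Feldman et al. (2008) and Chen and Moitra (2019), and identifying separated mixtures by Gordon et al. (2023). With complete samples, polynomially many suffice for density estimation and the difficulty is computational. Our learner sees only $k$ coordinates per sample and must predict every set of $k$ coordinates. Our lower bound uses the familiar hidden-parity construction, which also appears in Simchowitz et al. (2016) and Chen and Moitra (2019).

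Several of our tools have earlier sources.

- Certificates for references outside the model class are an approximate form of the extended teaching dimension (Hegedűs, 1995).
- Our bases are maximum-volume spanners (Goreinov and Tyrtyshnikov, 2001; Awerbuch and Kleinberg, 2008).
- Propagating one-step relations among basis tests is standard in learning automata and low-rank sequence models (Beimel et al., 2000; Liu and Moitra, 2025). Transferring a squared approximation error between two distributions is also central to Bazzi (2009).
- Complex analysis has been used to recover populations of bit strings from erased or noisy samples (Moitra and Saks, 2013; Polyanskiy et al., 2017). Lemma B.3 gives an erasure bound of this kind for mixtures of arbitrary product laws.
- Our update rule is an online version of Scheffé's comparison (Devroye and Lugosi, 2001).

## 3. Problem Setting

In round $t$, the learner sees features $\mathbf x_t(1),\dots,\mathbf x_t(m)$ and a reward function $f_t$. It chooses a *slate* $S_t\subseteq[m]$ of at most $k$ distinct arms. It then observes clicks $y\in\{0,1\}^{S_t}$ drawn from a law $Q_t^{S_t}$. The features, the reward function and the laws $(Q_t^S)_S$ may depend on all earlier rounds. If exactly $k$ arms must be shown, our exploration slates can be padded and the extra clicks ignored.

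### 3.1. Mixture of Linear Reviewers

Features lie in a known bounded set $\mathcal X$ that spans $\mathbb R^d$. Let
$$\Theta=\{\theta:\ \theta^\top \mathbf x\in[0,1]\text{ for all }\mathbf x\in\mathcal X\}.$$
A reviewer of type $\theta$ clicks on arm $i$ with probability $r_i(\theta)=\theta^\top\mathbf x_t(i)$, independently across arms. A *population* $\mu$ is a finitely supported distribution on $\Theta$. It is *$L$-type* if its support has at most $L$ points. Let $P^S_{\mu,t}$ be the click law on $S$ of a reviewer drawn from $\mu$.

**Assumption 3.1 (Few Types, Bounded Misspecification).** There is an $L$-type population $\mu_*$ such that $\|Q_t^S-P^S_{\mu_*,t}\|_1\le\epsilon$ for every round $t$ and slate $S$.

The learner knows $L$, but not $\mu_*$ or $\epsilon$. As in Yang et al. (2023), the misspecification may depend on the round and on the slate.

### 3.2. Set Reward Function

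The reward is $f_t(S_t,y)\in[0,1]$. We assume neither monotonicity nor smoothness. With $V_t(S)=\mathbb E_{y\sim Q_t^S}f_t(S,y)$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_SV_t(S)-V_t(S_t)\Big).$$

**Example 1 (Probabilistic Coverage).** The reward is $1$ if some arm is clicked. For $\epsilon=0$, its mean is $\mathbb E_{\theta\sim\mu_*}[1-\prod_{i\in S}(1-r_i(\theta))]$.

**Example 2 (Bundles).** The reward is $1$ if the reviewer accepts at least one arm from each of several categories. This reward need not be submodular.

## 4. The Hardness of Heterogeneous Reviewers

### 4.1. Regret Lower Bound

**Proposition 4.1 (Lower Bound).** Let $m=d\ge k$ and $j=\min(k,\lfloor\log_2L\rfloor+1)$. Let $T\le\frac12(d/k)^j$. For every algorithm there is an instance with fixed features, a fixed reward function and $\epsilon=0$ on which $R(T)\ge T/4$. If $L=2^{k-1}$, there is also such an instance with the coverage reward on which $R(T)\ge T/(4L)$.

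**Remark 4.2.** Suppose that $k>\log_2L$ and $d\ge k^2$. Then any guarantee $R(T)\le T/8+A$ requires $A\ge d^{\Omega(\log L)}$ for large $d$.

*Proof Sketch:* The types enforce odd parity on $j$ hidden arms, and every other arm is a fair coin. A slate reveals nothing unless it contains all the hidden arms. See Appendix A.

### 4.2. Failure from Fitting a Single Model

Take $k=2$ and three arms with standard basis features. Suppose that 60% of the reviewers click exactly on arms 1 and 2, and the others click only on arm 3. The mean scores $(0.6,0.6,0.4)$ are exactly linear. Given these means, an oracle for single-model probabilistic coverage returns $\{1,2\}$, whose true value is $0.6$. The slate $\{1,3\}$ has value $1$. Better estimates of the means cannot remove this loss.

## 5. Certificates for a Fixed Context

Fix a context. A population then induces a mixture of product laws on $\{0,1\}^m$, and we write $\mu(g)$ for the mean of a function $g$ under this mixture.

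A *pure test of length $j$* is a function $g:\{0,1\}^m\to[-1,1]$ that depends on at most $j$ coordinates. A *test of length $j$* is a convex combination of these. A product of tests of lengths $j$ and $j'$ is a test of length $j+j'$. To *run* a test of length $k$, draw a pure test from the combination, show its arms, and record its value. Define
$$\Delta_j(\mu,\mu')=\sup_{g\text{ of length }j}|\mu(g)-\mu'(g)|.$$
This is the largest $\ell_1$ distance between the two click laws on a set of at most $j$ arms.

We also consider a *session model*. Here the learner shows up to $k$ distinct arms one at a time, and each choice may depend on the reviewer's earlier clicks. Actions are decision trees that never repeat an arm along a path, and outcomes are leaves. A pure test of length $j$ is then a $[-1,1]$-valued decision tree of depth at most $j$. The other definitions are unchanged.

**Definition 5.1 (Certificate).** An *$(M,\delta)$-certificate* for a reference population $\bar\mu$ is a nonempty list $\mathcal C$ of at most $M$ tests of length $k$ with the following property. If two $L$-type populations $\mu,\mu'$ both match $\bar\mu$ to within $1/M$ on every test in $\mathcal C$, then $\Delta_k(\mu,\mu')\le\delta$.

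Throughout, $\delta\in(0,1/2]$ and the constants in $O(\cdot)$ are absolute. The first result uses no features.

**Theorem 5.2 (Certificates Without Features).** Suppose there are $N$ arms and a type is an arbitrary vector of click probabilities. In both the slate and session models, every reference population has an $(M,\delta)$-certificate with
$$M=(N+2)^{O(\log(kL/\delta))}.$$

**Theorem 5.3 (Certificates for Linear Reviewers).** In the slate model with linear reviewers and any finite number of arms, every reference population has an $(M,\delta)$-certificate with
$$M=(2dkL)^{O(\log(kL/\delta))}.$$

*Theorem 5.2 Proof Intuition:* Suppose that a test separates two $L$-type populations. A polynomial fraction of the gap survives when most of the clicks it reads are replaced by simulated ones. Under every product law, the resulting test is close to a polynomial of logarithmic degree. Such tests therefore have an approximate basis of quasi-polynomial size.

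The certificate consists of pairwise products of basis tests, each possibly multiplied by a single click indicator. Matching these products transfers squared errors between populations. In particular, it transfers the relations that describe how a test changes when one more click is read. Following these relations for $k$ steps determines the mean of the test.

*Theorem 5.3 Proof Intuition:* We remove several disjoint groups of arms, each carrying a basis for the tests on the remaining arms. The errors of different groups are nearly orthogonal as functions of the type. An $L$-type population admits at most $L$ large, nearly orthogonal errors, so some group is accurate. This reduces the problem to a core of $\mathrm{poly}(d,k,L)$ arms, where Theorem 5.2 applies. Appendix B contains both proofs.

## 6. Unknown Population and Adversarial Contexts

### 6.1. Algorithm

The algorithm keeps weights on a finite set $\mathcal M$ of $L$-type populations and uses their average as the reference. Usually it plays the best slate for the reference. Occasionally it runs a random test from the reference's certificate, and shifts weight toward the candidates that predict the result better.

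Set $\alpha=\delta/4$, and let $M$ be the bound in Theorem 5.3 for accuracy $\alpha$. Put
$$\lambda=\frac{\alpha}{48M^2},\qquad \xi=\frac{\alpha}{13M^2}.$$
Choose $\mathcal M$ so that each $L$-type population has a member of $\mathcal M$ within $\Delta_k$-distance $\xi$ in all contexts simultaneously. Appendix C constructs such a set.

**Algorithm 1** CERTIFICATE EXPLORATION

Initialize $\pi_1$ to be uniform on $\mathcal M$. For $t=1,2,\dots$:

1. Observe the features and $f_t$. Set $\bar\mu_t=\sum_\mu\pi_t(\mu)\,\mu$.
2. With probability $1-\alpha$, play a slate that maximizes the mean reward under $\bar\mu_t$, and set $\psi_t\equiv0$.
3. Otherwise, form an $(M,\alpha)$-certificate $\mathcal C_t$ for $\bar\mu_t$. Run a uniformly random $g\in\mathcal C_t$, obtain the value $Z$, and set
$$\psi_t(\mu)=\mathbb E_{\mu'\sim\pi_t}\left[\operatorname{sign}\big(\mu(g)-\mu'(g)\big)\Big(Z-\frac{\mu(g)+\mu'(g)}2\Big)\right].$$
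4. Set $\pi_{t+1}(\mu)=\pi_t(\mu)\,(1+\lambda\psi_t(\mu))$.

With $\operatorname{sign}(0)=0$, the bracket is antisymmetric in $(\mu,\mu')$ and bounded by $2$. Hence $\pi_{t+1}$ is a probability distribution.

### 6.2. Regret Analysis

**Theorem 6.1 (Regret Upper Bound for Algorithm 1).** Under Assumption 3.1, for every $T$,
$$R(T)\le\delta T+A(1+\epsilon T),\qquad A=(2dkL)^{O(\log(kL/\delta))}.$$

Take $\delta=1/8$, and suppose that $\log_2L<k\le\mathrm{poly}(L)$, $2\le L\le\mathrm{poly}(d)$ and $d\ge k^2$. Together with Remark 4.2, the theorem shows that the optimal additive term for $\epsilon=0$ is $d^{\Theta(\log L)}$.

**Corollary 6.2 (Optimal Exponent with a Polynomial Prefactor).** If $\epsilon=0$ and $T$ is known, one can achieve
$$R(T)\le 2kL\,T^{1-c/\log(2dkL)}$$
for an absolute constant $c>0$. Conversely, fix $a$, let $d=L=2^{k-1}$, and let $k\to\infty$. A guarantee $R(T)\le(2dkL)^aT^{1-\rho}$ for all $T$ requires $\rho=O_a(1/\log(2dkL))$.

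**Corollary 6.3 (Continuous Populations).** Suppose that $\mu_*$ in Assumption 3.1 is any distribution on $\Theta$ supported in an unknown affine subspace of known dimension $r$. Then Theorem 6.1 holds with $L=\binom{k+r}{r}$.

**Corollary 6.4 (General Function Classes and Sessions).** Suppose that each type belongs to a known finite class $\mathcal G$ of maps from context–arm pairs to $[0,1]$. In both the slate and session models, the bound of Theorem 6.1 is achievable with
$$A=(2m)^{O(\log(kL/\delta))}\log(2|\mathcal G|).$$

**Remark 6.5 (Limitations).** The algorithm enumerates an exponentially large set, and the absolute constants are large. The term $A\epsilon T$ is informative only when $\epsilon<1/A$, and we do not claim that this amplification is optimal. We also do not know whether $\log k$ can be removed from the exponent when $k$ is much larger than $L$.

*Theorem 6.1 Proof Intuition:* If the reference mispredicts some slate, the candidates must disagree noticeably with the truth on the certificate. The candidate nearest the truth then gains log-weight in expectation. Its total gain is at most $\log|\mathcal M|$. See Appendix C.

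## References

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*, 2009.

A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 2000.

S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC*, 2019.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

J. Feldman, R. O'Donnell, and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 2008.

S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993, 2023.

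S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280, 2001.

Y. Han, Y. Wang, and X. Chen. Adversarial combinatorial bandits with general non-linear reward functions. In *ICML*, 2021.

T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. Tractable optimality in episodic latent MABs. In *NeurIPS*, 2022.

J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. Reward-mixing MDPs with few latent contexts are learnable. In *ICML*, 2023.

J. Kwon, S. Mannor, C. Caramanis, and Y. Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

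A. Liu and A. Moitra. Model stealing for any low-rank language model. In *STOC*, 2025.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

L. Qin, S. Chen, and X. Zhu. Contextual combinatorial bandit and its application on diversified online recommendation. In *SDM*, 2014.

F. Radlinski, R. Kleinberg, and T. Joachims. Learning diverse rankings with multi-armed bandits. In *ICML*, 2008.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

R. Sen, A. Rakhlin, L. Ying, R. Kidambi, D. Foster, D. Hill, and I. Dhillon. Top-$k$ extreme contextual bandits with arm hierarchy. arXiv:2102.07800, 2021.

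M. Simchowitz, K. Jamieson, and B. Recht. Best-of-K bandits. In *COLT*, 2016.

S. Yang, R. Sen, and S. Sanghavi. Contextual set selection under human feedback with model misspecification. In *ICML Workshop on Interactive Learning with Implicit Human Feedback*, 2023.

## A. Proof of Section 4

*Proof of Proposition 4.1.* Use the standard basis as features, so that $\Theta=[0,1]^d$. Choose a uniformly random $S^*\subseteq[d]$ of size $j$. Let $\theta_i=1/2$ outside $S^*$, and let $\theta_{S^*}$ be uniform on the binary vectors of odd weight. There are $2^{j-1}\le L$ types. On every slate that does not contain $S^*$, the clicks are independent fair coins.

Couple the true run with a run in which all clicks are fair coins, so that the two agree until a slate containing $S^*$ is played. The second run is independent of $S^*$. The probability that any of its $T$ slates contains $S^*$ is therefore at most
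$$T\binom kj\Big/\binom dj\le T(k/d)^j\le\tfrac12.$$

Let the reward be $1$ if the slate has exactly $j$ arms and an odd number of clicks, and $0$ otherwise. Then $S^*$ has value $1$, and any slate not containing it has value at most $1/2$. The regret averaged over $S^*$ is at least $T/4$, so some $S^*$ attains this.

If $L=2^{k-1}$, then $j=k$. Under the coverage reward, $S^*$ has value $1$ and every other slate has value at most $1-2^{-k}$. The same argument gives regret at least $2^{-k}T/2=T/(4L)$. ∎

## B. Proof of Section 5

The *weight* of a linear combination is the sum of the absolute values of its coefficients. We write $\|g\|_\mu^2=\mu(g^2)$.

### B.1. Two Lemmas in Linear Algebra

**Lemma B.1 (Spanners).** Let $V$ be a nonempty compact subset of a finite-dimensional space with a Euclidean seminorm, and let $J\ge1$. There are $b_1,\dots,b_J\in V$ with the following property. Each $v\in V$ has an approximation $\Pi v=\sum_jc_jb_j$, with all $|c_j|\le1$, such that
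$$\|v-\Pi v\|\le\min_{\|a\|_\infty=1}\Big\|\sum_ja_jb_j\Big\|.$$
If the span of $V$ has dimension at most $J$, the error is zero.

*Proof.* Pass to the quotient by the null space of the seminorm. Suppose first that the span has dimension at least $J$, and choose $b_1,\dots,b_J$ of maximal volume. Write $v=\sum_jc_jb_j+v_\perp$, with $v_\perp$ orthogonal to all $b_j$. Let $h_j>0$ be the distance from $b_j$ to the span of the others. Replacing $b_j$ by $v$ cannot increase the volume, so
$$c_j^2h_j^2+\|v_\perp\|^2\le h_j^2.$$
Thus $|c_j|\le1$ and $\|v_\perp\|\le h_j$ for every $j$. If $|a_j|=1$, then $h_j\le\|\sum_la_lb_l\|$, which gives the bound.

If the dimension equals $J$, then $v_\perp=0$. If it is smaller, use a maximal-volume basis and pad it with elements whose coefficients are zero. ∎

We call $(b_j)$ a *$J$-spanner*. In particular, any set of arms contains at most $d$ arms whose features express all its features exactly, with coefficients in $[-1,1]$. We call these a *feature spanner*.

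**Lemma B.2 (Near Dependence).** Suppose that $b_1,\dots,b_{2D}$ in a Hilbert space are each within $\eta$ of one subspace of dimension at most $D$. Then some $a$ with $\|a\|_\infty=1$ satisfies $\|\sum_ja_jb_j\|\le2\eta$.

*Proof.* Write $b_j=u_j+e_j$, with $u_j$ in the subspace and $\|e_j\|\le\eta$. Let $P$ be the orthogonal projection onto $\{a:\sum_ja_ju_j=0\}$, and let $P_j$ be its $j$-th column. Since $\operatorname{tr}P\ge D$, Cauchy–Schwarz gives $\sum_jP_{jj}^2\ge D/2$. For the map $\mathsf Ea=\sum_ja_je_j$, we have
$$\sum_j\|\mathsf EP_j\|^2\le\|\mathsf E\|_F^2\le2D\eta^2.$$
So some $j$ has $P_{jj}>0$ and $\|\mathsf EP_j\|\le2\eta P_{jj}$. Take $a=P_j/\|P_j\|_\infty$. ∎

### B.2. A Gap Survives Erasure

We represent a slate by a tree that queries its arms in a fixed order, so this subsection covers both models.

Fix a tree, a set $E$ of leaves, a product law $q$, and $z\in[0,1]$. The *$z$-walk* on input $y$ descends the tree as follows. At a node that queries arm $i$, it uses the *real* answer $y_i$ with probability $z$. Otherwise it uses an independent draw from the marginal $q_i$. Let $F^\circ(y)$ be the probability that the walk ends in $E$.

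**Lemma B.3 (Erasure).** There is an absolute constant $C_0\ge1$ such that the following holds with $\beta=(\delta/2L)^{C_0}$. Let $\mu,\mu'$ be mixtures of at most $L$ product laws, with $\Delta_k(\mu,\mu')>\delta$. Then there are a tree of depth at most $k$, a leaf set $E$, a product law $q$ and $z\in[1/16,1/8]$ such that
$$|\mu(F^\circ)-\mu'(F^\circ)|\ge\beta.$$

*Proof.* Put $n=2L$ and write $\nu=\mu-\mu'=\sum_{b=1}^n\nu_bp_b$, where the $p_b$ are product laws and $\sum_b|\nu_b|\le2$. Take a tree whose two leaf laws have $\ell_1$ distance greater than $\delta$.

*Choice of $q$ and $E$.* The leaves with $\nu(v)>0$ have total $\nu$-mass at least $\delta/2$. Assign each of them to a component that maximizes $p_b(v)$. Some component $q$ receives a set $E_1$ with $\nu(E_1)\ge\delta/(2n)$. On $E_1$ we have $0<\nu(v)\le\mu(v)\le q(v)$.

For complex $z$, and a leaf $v$ reached by the answers $(y_i)$, define
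$$p_b^z(v)=\prod_{i\text{ on the path}}\big((1-z)q_i(y_i)+z\,p_{b,i}(y_i)\big).$$
For $z\in[0,1]$, this is a probability distribution on the leaves.

Let $z_0=1/64$ and $\Lambda=4n^2/\delta$. Form $E$ by deleting from $E_1$ every leaf with $p_b^{z_0}(v)>\Lambda q(v)$ for some $b$. The deleted leaves have $q$-mass at most $n/\Lambda=\delta/(4n)$. Hence $\nu(E)\ge\delta/(4n)$.

Consider the polynomial
$$H(z)=\sum_b\nu_b\sum_{v\in E}p_b^z(v).$$
It satisfies $H(1)=\nu(E)$, and $H(z)=\mu(F^\circ)-\mu'(F^\circ)$ for $z\in[0,1]$.

*A bound on a rectangle.* Let $h=2^{-16}$ and
$$\Omega=\{z:\ 1/32\le\operatorname{Re}z\le1+h,\ |\operatorname{Im}z|\le h\}.$$
For $z\in\Omega$, put $x=\operatorname{Re}z$, $c=x-z_0\in[1/64,1]$ and $\kappa=z_0c\ge16h$. We claim that
$$|1+zu|\le(1+z_0u)(1+cu)\qquad\text{for all real }u\ge-1.\tag{1}$$
The right side is nonnegative and equals $1+xu+\kappa u^2$. Its square minus the square of the left side is
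$$u^2\big[\,2\kappa(1+xu)+\kappa^2u^2-(\operatorname{Im}z)^2\,\big].$$
If $u\ge-1/2$, then $1+xu\ge1/4$, so the bracket is at least $\kappa/2-h^2>0$. If $-1\le u<-1/2$, then $1+xu\ge-h\ge-\kappa/16$, so the bracket is at least $\kappa^2/8-h^2>0$. This proves (1).

For $v\in E$, apply (1) along its path with $u=p_{b,i}(y_i)/q_i(y_i)-1$. The denominators are positive because $q(v)>0$. We obtain
$$|p_b^z(v)|\le\frac{p_b^{z_0}(v)}{q(v)}\,p_b^c(v)\le\Lambda\,p_b^c(v).$$
Summing over $v$ and $b$ gives $|H|\le2\Lambda$ on $\Omega$.

*Interpolation.* Let $I=[1/16,1/8]$. We use the two-constants theorem (Ransford, 1995, Section 4.3). It gives, for every polynomial $H$,
$$|H(1)|\le\big(\max_I|H|\big)^\omega\big(\max_\Omega|H|\big)^{1-\omega}.$$
Here $\omega\in(0,1)$ is the harmonic measure of $I$ seen from $1$ in $\operatorname{int}\Omega\setminus I$, which is an absolute constant. Therefore
$$\max_I|H|\ge2\Lambda\Big(\frac{\delta^2}{32n^3}\Big)^{1/\omega}\ge(\delta/n)^{8/\omega}.$$
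Take $C_0=8/\omega$. ∎

Call $k$ *small* if $e^{-k/32}>\beta/2$, and *large* otherwise. A small $k$ is $O(\log(L/\delta))$. Put $s=\lfloor k/4\rfloor$. A large $k$ satisfies $2s+2\le k$.

For a node $v$ and $0\le j\le s$, let $F_{v,j}(y)$ be the probability that the walk started at $v$ ends in $E$ and uses at most $j$ real answers. Set $F_{v,-1}=0$. If $v$ queries arm $i$ and has children $v0,v1$, then
$$F_{v,j}=\sum_{\sigma\in\{0,1\}}\Big(z\,\mathbb 1[y_i=\sigma]\,F_{v\sigma,j-1}+(1-z)\,q_i(\sigma)\,F_{v\sigma,j}\Big).\tag{2}$$
The functions $F_{v\sigma,\cdot}$ do not depend on $y_i$.

**Lemma B.4 (Truncated Walks).** In the setting of Lemma B.3:

1. Each $F_{v,j}$ is a test of length $s$.
2. For every product law $p$ and integer $\tau\ge0$, $F_{v,j}$ is within $2^{-\tau}$ in $L_2(p)$ of a polynomial of degree at most $\tau$.
3. If $k$ is large, then $F=F_{\mathrm{root},s}$ satisfies $|\mu(F)-\mu'(F)|\ge\beta/2$.

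*Proof.* Draw in advance the simulated answers and the set $R$ of arms whose answers will be real. Each arm lies in $R$ independently with probability $z$. Given these choices, output zero as soon as a $(j+1)$-st real answer is needed. This is a pure test of length $j$ that reads only $y_R$, which proves part 1.

Thus $F_{v,j}=\mathbb E_R\,g_R$, where $|g_R|\le1$ and $g_R$ depends only on $y_R$. Expand in the orthonormal product basis of $L_2(p)$, indexed by sets $U$ of nondegenerate coordinates. Since $\widehat{g_R}(U)=0$ unless $U\subseteq R$, Cauchy–Schwarz gives
$$\widehat{F_{v,j}}(U)^2\le z^{|U|}\,\mathbb E_R\,\widehat{g_R}(U)^2.$$
The sum over $|U|>\tau$ is at most $8^{-\tau}$, which proves part 2.

For every input, the number of real answers is stochastically dominated by $\mathrm{Bin}(k,1/8)$. Hoeffding's inequality gives $0\le F^\circ-F\le e^{-k/32}\le\beta/2$, which proves part 3. ∎

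### B.3. Proof of Theorem 5.2

*Small $k$.* Use all monomials $\prod_{i\in U}y_i$ with $|U|\le k$. There are at most $(N+1)^k$. By induction using $g=g_0+y_i(g_1-g_0)$, every test of length $k$ is a combination of these with weight at most $3^k$. So $M=\max((N+1)^k,\,2\cdot3^k/\delta)$ suffices.

*Construction for large $k$.* Set
$$\tau=\Big\lceil\log_2\frac{51k\sqrt L}{\beta}\Big\rceil,\qquad\eta=2^{-\tau},\qquad J=2L(N+1)^\tau,\qquad\gamma=(\eta/J)^2.$$
Let $\mathcal F^0$ be the set of tests of length $s$ that have property 2 of Lemma B.4 for this $\tau$. For $i\in[N]$, let $\mathcal F^i$ consist of those that do not depend on $y_i$. All these sets are compact and contain zero.

For each $i\in\{0,\dots,N\}$, take a $J$-spanner $B^i$ of $\mathcal F^i$ under $\|\cdot\|_{\bar\mu}$, with approximation map $\Pi^i$. The *atoms* are the functions $b\in B^i\cup\{1\}$ and, for $i\ge1$, their products with $\mathbb 1[y_i=0]$ and $\mathbb 1[y_i=1]$.

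Let $\mathcal C$ contain all products of two atoms. These are tests of length $2s+2\le k$. Take $M=\max(|\mathcal C|,1/\gamma)$. Then $M=(N+2)^{O(\tau)}$, and $\tau=O(\log(kL/\delta))$.

Let $\mu=\sum_\ell w_\ell p_\ell$, with all $w_\ell>0$, be an $L$-type population that matches $\bar\mu$ to within $\gamma$ on $\mathcal C$. Expanding the square shows that every combination $e$ of atoms with weight at most $W$ satisfies
$$\big|\,\|e\|_\mu-\|e\|_{\bar\mu}\big|\le W\sqrt\gamma=W\eta/J.\tag{3}$$

*Step 1: The spanners are accurate under the reference.* The map $G\mapsto(\sqrt{w_\ell}\,G)_\ell$ embeds $L_2(\mu)$ isometrically in $\bigoplus_\ell L_2(p_\ell)$. Every element of $\mathcal F^0$ lands within $\eta$ of the subspace of $L$-tuples of polynomials of degree at most $\tau$. This subspace has dimension at most $J/2$.

Lemma B.2 gives a combination of $B^i$ whose largest coefficient has absolute value $1$ and whose $\mu$-norm is at most $2\eta$. By (3), its $\bar\mu$-norm is at most $3\eta$. Lemma B.1 now gives
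$$\|G-\Pi^iG\|_{\bar\mu}\le3\eta\qquad\text{for all }G\in\mathcal F^i.\tag{4}$$

*Step 2: The one-step relations transfer to $\mu$.* Let $\mu'$ be a second $L$-type population that matches $\bar\mu$, and suppose that $\Delta_k(\mu,\mu')>\delta$. Take the functions $F_{v,j}$ of Lemma B.4.

If $v$ is a leaf or $j=-1$, then $F_{v,j}$ is constant, and we set $\widetilde F_{v,j}=F_{v,j}$. Otherwise set $\widetilde F_{v,j}=\Pi^{i'}F_{v,j}$, where $i'$ is the arm queried by the parent of $v$, or $i'=0$ at the root.

For a node $v$ that queries arm $i$, and $j\ge0$, define
$$e_{v,j}=\widetilde F_{v,j}-\sum_\sigma\Big(z\,\mathbb 1[y_i=\sigma]\,\widetilde F_{v\sigma,j-1}+(1-z)\,q_i(\sigma)\,\widetilde F_{v\sigma,j}\Big).$$
This is a combination of atoms with weight at most $3J$. By (2) and (4), $\|e_{v,j}\|_{\bar\mu}\le9\eta$. By (3), $\|e_{v,j}\|_\mu\le12\eta$. Hence, for every type $\ell$,
$$|p_\ell(e_{v,j})|\le12\eta/\sqrt{w_\ell}.$$

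*Step 3: The errors add along the tree.* Fix $\ell$ and let $\phi_{v,j}=p_\ell(\widetilde F_{v,j}-F_{v,j})$. Neither $F_{v\sigma,\cdot}$ nor $\widetilde F_{v\sigma,\cdot}$ depends on $y_i$, and $p_\ell$ is a product law. Therefore
$$\phi_{v,j}=p_\ell(e_{v,j})+\sum_\sigma\Big(z\,p_{\ell,i}(\sigma)\,\phi_{v\sigma,j-1}+(1-z)\,q_i(\sigma)\,\phi_{v\sigma,j}\Big).$$
The four coefficients are nonnegative and sum to one. Induction from the leaves gives $|\phi_{\mathrm{root},s}|\le12k\eta/\sqrt{w_\ell}$.

Write $\widetilde F=\widetilde F_{\mathrm{root},s}$. Since $\sum_\ell\sqrt{w_\ell}\le\sqrt L$, we get $|\mu(F-\widetilde F)|\le12k\eta\sqrt L$. The same bound holds for $\mu'$. Also, $|\mu(\widetilde F)-\mu'(\widetilde F)|\le2J\gamma\le\eta$. Thus
$$|\mu(F)-\mu'(F)|\le25k\eta\sqrt L<\beta/2,$$
which contradicts Lemma B.4. ∎

### B.4. Proof of Theorem 5.3

Write $g(\theta)$ for the mean of a test $g$ under type $\theta$. If $g$ and $g'$ use disjoint arms, then $(gg')(\theta)=g(\theta)g'(\theta)$. We use the convention $y_0=1$.

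*Small $k$.* Repeat the following $2k$ times: choose a feature spanner of the remaining arms and remove it. Let $K$ be the set of removed arms, so $|K|\le2kd$. Use all monomials of degree at most $k$ on $K$.

Consider any monomial of degree at most $k$. It touches at most $k$ of the spanners. Assign a different untouched spanner to each of its arms $i\notin K$, and expand $r_i$ in that spanner. As a function of $\theta$, the monomial's mean becomes a combination of means of monomials on $K$, with weight at most $d^k$. Every test of length $k$ therefore has such a representation with weight at most $(3d)^k$. So $M=\max((2kd+1)^k,\,2(3d)^k/\delta)$ suffices.

*Construction for large $k$.* First remove a feature spanner $I_0$ of all the arms. Then perform stages $c=1,\dots,n$, where $n=2L+s+1$. In stage $c$, let $\mathcal A_{<c}$ be the union of the atom lists of the earlier stages, and proceed as follows.

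1. Choose a feature spanner $I_c$ of the remaining arms and remove it.
2. Among the pure tests of length $s$ on the arms that now remain, choose an $(L+1)$-spanner $B_c$ for the seminorm
$$\|g\|_c^2=\sum_{a\in\mathcal A_{<c}}\ \sum_{j\in I_0\cup\{0\}}\bar\mu(g\,y_j\,a)^2.$$
Let $\Pi_c$ be its approximation map, modified so that $\Pi_cg=g$ when $g$ is constant.
3. Remove the arms used by $B_c$. Put $B_c^+=B_c\cup\{1\}$ and
$$\mathcal A_c=\{b\,y_j:\ b\in B_c^+,\ j\in I_c\cup\{0\}\}.$$

If no arms remain, $I_c$ is empty and all available tests are constants. Let $K$ be the set of all removed arms, so
$$|K|\le(n+1)\big(d+(L+1)s\big).$$

Let $\mathcal C_1$ contain the tests $b\,y_j\,a$ for all stages $c$, $b\in B_c^+$, $j\in I_0\cup\{0\}$ and $a\in\mathcal A_{<c}$. Their three factors use disjoint arms, and their length is $2s+2\le k$. There are $\mathrm{poly}(d,k,L)$ of them. Put
$$P=n(L+2)(d+1)^2,\qquad W=(2d+2)(L+1),\qquad\zeta=2W^2\sqrt P\,\gamma,$$
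where $\gamma>0$ is chosen below. Each seminorm has at most $P$ terms.

Suppose that the $L$-type populations $\mu,\mu'$ both match $\bar\mu$ to within $\gamma$ on $\mathcal C_1$. Call a pure test of length $s$ *outer* if it avoids $K$.

*Step 1: The spanners are accurate in their seminorms.* The $L+1$ functions $b(\theta)$, $b\in B_c$, are linearly dependent on the support of $\mu$. Normalize a dependence $u=\sum_b a_bb$ so that $\max_b|a_b|=1$. Then $\mu(u\,y_j\,a)=0$ for each term of the seminorm, so $|\bar\mu(u\,y_j\,a)|\le(L+1)\gamma$. By Lemma B.1, every outer test $h$ satisfies
$$\|h-\Pi_ch\|_c\le(L+1)\sqrt P\,\gamma.\tag{5}$$

*Step 2: Residuals from different stages are nearly orthogonal.* Split an outer test on one of its arms as $h=(1-y_i)h_0+y_ih_1$. The corresponding *residual of stage $c$* is the function
$$e(\theta)=(\Pi_ch)(\theta)-(1-r_i(\theta))\,(\Pi_ch_0)(\theta)-r_i(\theta)\,(\Pi_ch_1)(\theta).$$
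Since $i\notin K$, we can expand $r_i$ in either $I_0$ or $I_c$.

First expand in $I_0$, and fix $a\in\mathcal A_{<c}$. Subtract the identity $h(\theta)-(1-r_i(\theta))h_0(\theta)-r_i(\theta)h_1(\theta)=0$ from $e$ and apply (5). This gives
$$\big|\mathbb E_{\theta\sim\bar\mu}[e(\theta)a(\theta)]\big|\le W\sqrt P\,\gamma.$$
The function $e(\theta)a(\theta)$ is also a combination of means of tests in $\mathcal C_1$, with weight at most $W$. Hence
$$\big|\mathbb E_{\theta\sim\mu}[e(\theta)a(\theta)]\big|\le2W\sqrt P\,\gamma.$$

Now let $e'$ be a residual of a stage $c'<c$. Expanding in $I_{c'}$ writes $e'$ as a combination of means of atoms in $\mathcal A_{c'}$, with weight at most $W$. Therefore $|\mathbb E_\mu[ee']|\le\zeta$. The same holds for $\mu'$.

*Step 3: Most stages are accurate.* Call a stage *bad for $\mu$* if one of its residuals has $\mathbb E_\mu e^2>L\zeta$. Suppose that $L+1$ stages were bad. One such residual from each would give a strictly diagonally dominant, and hence nonsingular, Gram matrix of size $L+1$. This is impossible for functions on $L$ points. So at most $L$ stages are bad for $\mu$, and at most $L$ are bad for $\mu'$.

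Let $c$ be a stage that is not bad for $\mu$. As functions of $\theta$,
$$h-\Pi_ch=(1-r_i)(h_0-\Pi_ch_0)+r_i(h_1-\Pi_ch_1)-e.$$
Let $\theta_\ell$ be a type of $\mu$ with mass $w_\ell$. Induction on the number of arms in $h$ gives
$$|h(\theta_\ell)-(\Pi_ch)(\theta_\ell)|\le s\sqrt{L\zeta/w_\ell}\qquad\text{for every outer }h.\tag{6}$$

*Step 4: Reduction to the core.* Let $g$ be a pure test on a set $S$ of at most $s$ arms. Since there are $2L+s+1$ stages, some stage $c$ is bad for neither population and uses no arm of $S$. Write
$$g=\sum_u\mathbb 1[y_{S\cap K}=u]\,h_u,\qquad \widetilde g=\sum_u\mathbb 1[y_{S\cap K}=u]\,\Pi_ch_u,$$
where each $h_u$ is outer. Given the type, $y_{S\cap K}$ is independent of both $h_u$ and $\Pi_ch_u$. So (6) implies $|\mu(g-\widetilde g)|\le sL\sqrt\zeta$, and likewise for $\mu'$.

Collect the terms of $\widetilde g$ according to $b\in B_c^+$. The coefficient of $b$ is a $[-1,1]$-valued function of $y_{S\cap K}$. Thus $\widetilde g$ is a sum of at most $L+2$ tests of length $2s$ on $K$. Writing $\Delta_k^K$ for the distance restricted to tests on $K$, we obtain
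$$\Delta_s(\mu,\mu')\le(L+2)\,\Delta_k^K(\mu,\mu')+2sL\sqrt\zeta.\tag{7}$$

*Conclusion.* Choose $\gamma$ so that $2sL\sqrt\zeta=\beta/8$. Then $1/\gamma=\mathrm{poly}(d,k,L,1/\delta)$. Let $\mathcal C_2$ be the certificate of Theorem 5.2 for the marginal of $\bar\mu$ on $K$, with accuracy $\beta/(8(L+2))$ and parameter $M_2$. Take
$$\mathcal C=\mathcal C_1\cup\mathcal C_2,\qquad M=|\mathcal C_1|+M_2+1/\gamma=(2dkL)^{O(\log(kL/\delta))}.$$
If $\mu,\mu'$ match $\bar\mu$ to within $1/M$ on $\mathcal C$, then (7) gives $\Delta_s(\mu,\mu')\le\beta/4$. By Lemma B.4, $\Delta_k(\mu,\mu')>\delta$ would force $\Delta_s(\mu,\mu')\ge\beta/2$. Hence $\Delta_k(\mu,\mu')\le\delta$. ∎

## C. Proof of Section 6

### C.1. Proof of Theorem 6.1

*The candidate set.* The set $\Theta$ lies in the unit ball of the norm $\sup_{\mathbf x\in\mathcal X}|\theta^\top\mathbf x|$. For $\xi'=\xi/(2k+1)$, it contains a $\xi'$-net of size at most $(3/\xi')^d$. The simplex of mixing weights contains an $\ell_1$ net of the same radius and of size at most $(3/\xi')^L$.

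Let $\mathcal M$ consist of the populations built from these nets. Rounding the types changes any slate law by at most $2k\xi'$ in $\ell_1$, and rounding the weights changes it by at most $\xi'$. So some $\mu_0\in\mathcal M$ has $\Delta_k(\mu_*,\mu_0)\le\xi$ in every context, and
$$\log|\mathcal M|\le L(d+1)\log(3/\xi').$$
Put $\epsilon'=\epsilon+\xi$. For the analysis, define $\mathcal C_t$ in every round, and let
$$D_t=\mathbb E_{g\sim\mathrm{Unif}(\mathcal C_t)}\,\mathbb E_{\mu\sim\pi_t}\,|\mu(g)-\mu_0(g)|.$$

*Regret in one round.* Let $\operatorname{disc}(\mu)=\max_{g\in\mathcal C_t}|\mu(g)-\bar\mu_t(g)|$. Since $\Delta_k\le2$, Definition 5.1 implies that every $\mu\in\mathcal M$ satisfies
$$\Delta_k(\mu,\mu_0)\le\alpha+2M\big(\operatorname{disc}(\mu)+\operatorname{disc}(\mu_0)\big).$$
A maximum over $\mathcal C_t$ is at most $M$ times the average. Jensen's inequality and the triangle inequality then give $\operatorname{disc}(\mu_0)\le MD_t$ and $\mathbb E_{\mu\sim\pi_t}\operatorname{disc}(\mu)\le2MD_t$. By convexity,
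$$\Delta_k(\bar\mu_t,\mu_0)\le\alpha+6M^2D_t.$$

For each slate, $2f_t-1$ is a test of length $k$. So $\bar\mu_t$ predicts the value of every slate to within $(\Delta_k(\bar\mu_t,\mu_0)+\epsilon')/2$. The greedy slate loses at most twice this amount, and exploration costs at most $\alpha$ in expectation. Therefore
$$R(T)\le(2\alpha+\epsilon')T+6M^2\sum_t\mathbb ED_t.\tag{8}$$

*Total disagreement.* Condition on the past, on the environment's choices in round $t$, and on running $g$. Then $|\mathbb EZ-\mu_0(g)|\le\epsilon'$, so
$$\mathbb E\,\psi_t(\mu_0)\ge\tfrac12\,\mathbb E_{\mu'\sim\pi_t}|\mu_0(g)-\mu'(g)|-\epsilon'.$$
Removing the conditioning gives
$$\mathbb E\,\psi_t(\mu_0)\ge\alpha\big(\tfrac12\mathbb ED_t-\epsilon'\big),\qquad\mathbb E\,\psi_t(\mu_0)^2\le4\alpha.$$

Now use $\pi_{T+1}(\mu_0)\le1$ and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. These give
$$\sum_t\big(\lambda\psi_t(\mu_0)-\lambda^2\psi_t(\mu_0)^2\big)\le\log|\mathcal M|.$$
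Taking expectations,
$$\sum_t\mathbb ED_t\le\frac{2\log|\mathcal M|}{\lambda\alpha}+8\lambda T+2\epsilon'T.$$

Substitute this into (8), and use the values of $\lambda$ and $\xi$:
$$R(T)\le4\alpha T+13M^2\epsilon T+\frac{576M^4\log|\mathcal M|}{\alpha^2}.$$
Since $4\alpha=\delta$, the theorem follows from the bound on $M$ in Theorem 5.3. ∎

### C.2. Proofs of the Corollaries

*Corollary 6.2.* We have $A\le(kL/\delta)^p$ with $p=O(\log(2dkL))$. Take $\delta=kL\,T^{-1/(p+1)}$. If $\delta\le1/2$, Theorem 6.1 gives $R(T)\le2kL\,T^{1-1/(p+1)}$. Otherwise this bound exceeds $T$ and holds trivially.

For the converse, apply Proposition 4.1 with $T=\lfloor\frac12(d/k)^k\rfloor$. It gives $T^\rho\le4(2dkL)^a$. Here $\log T=\Theta(k^2)$ and $\log(2dkL)=\Theta(k)$, so $\rho=O_a(1/k)$. ∎

*Corollary 6.3.* In every context, the probability of each click pattern on a slate is a polynomial of degree at most $k$ in $\theta$. On an $r$-dimensional affine subspace, these polynomials form a space of dimension $\binom{k+r}r$ that contains the constants. The set $\Theta$ is compact. By Carathéodory's theorem, some distribution on at most $\binom{k+r}r$ points of the support has the same means as $\mu_*$ for all these polynomials. Thus Assumption 3.1 holds with that value of $L$. ∎

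*Corollary 6.4.* Use the certificates of Theorem 5.2 with $N=m$. Build $\mathcal M$ from $\mathcal G^L$ and a $\xi$-net of the mixing weights, so that $\log|\mathcal M|\le L\log(3|\mathcal G|/\xi)$. The rest of Appendix C.1 uses only the certificate property and the ability to run a test of length $k$ in one round. Both hold in the slate and session models. ∎
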